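# Asymptotically Tight Bounds for Random-Order Streaming Non-Submodular Maximization on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** On the integer lattice, all copies of an element arrive together, even when the stream is randomly ordered. We determine what this costs for monotone maximization under a cardinality constraint $k$, when the DR ratio is at least $\gamma$, the weak DR ratio is at least $\beta$, and $0<\gamma\le\beta<1$. An algorithm makes a fixed number $p$ of passes over one random permutation of $n$ elements, and it can query and output only elements that it holds. Let $U_p$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $p$. We first prove that no algorithm storing $o(n)$ elements has an expected approximation ratio above $U_p\gamma$, however close $\beta$ is to 1. We then obtain the ratio $(\frac1{U_p\gamma}+1+\frac2\beta)^{-1}-\varepsilon$ with $O_{p,\varepsilon}(k\log k)$ stored elements and a final exhaustive search. Thus, as $\gamma/\beta\to0$, the optimal ratio is asymptotic to $\mathrm e\gamma$ for one pass and to $(\mathrm e^2-\mathrm e)\gamma$ for two. Finally, we reach half of the asymptotic optimum in time polynomial in $n$ and $k$.

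**Key words:** integer lattice; non-submodular; streaming algorithm; random order; lower bound

## 1 Introduction

The arrival order of a stream can decide how well a function can be maximized. For monotone submodular set functions with a cardinality constraint, Badanidiyuru et al. [1] obtained the ratio $1/2-\varepsilon$ in one pass, and Feldman et al. [2] proved that $1/2$ is the limit for small memory and adversarial order. Norouzi-Fard et al. [3] broke this barrier in random order. Agrawal et al. [4] and Liu et al. [5] then reached $1-1/\mathrm e-\varepsilon$. Recent random-order results for more general constraints appear in Refs. [6, 7].

The order matters even more without submodularity. Elenberg et al. [8] studied set functions whose submodularity ratio [9] is at least $\beta$. For $\beta=1/2$, they ruled out a constant one-pass approximation with sublinear memory in adversarial order. In random order, they obtained a positive ratio that depends only on $\beta$.

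Kuhnle et al. [10] carried the submodularity ratio, also called the weak DR ratio, and the diminishing-return (DR) ratio $\gamma$ to the integer lattice. Extending Wang et al. [11], Tan et al. [12] designed one-pass and two-pass lattice algorithms for arbitrary order, with the stated ratio

$$\min\left\{\frac{(1-\varepsilon)\gamma}{2^{\gamma}},\ 1-\frac1{\beta2^{\gamma}}\right\}.$$

This quantity is below $\gamma$, and it is positive only when $\beta>2^{-\gamma}$. In view of Ref. [8], one might expect random order to remove the dependence on $\gamma$.

We show that it does not. For any $\beta<1$, a fixed number $p$ of random-order passes with sublinear memory gives a ratio of at most $U_p\gamma$ in the oracle model defined below. The constant $U_p$ is attained as $\gamma/\beta\to0$. To our knowledge, these are the first bounds that separate lattice functions from set functions in random-order streams.

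Several ingredients have earlier sources. The hard function of Ref. [8] is a minimum of two linear forms, and hiding coordinates behind staggered offsets goes back to Nemirovski [13]. Our algorithm uses the random windows and the pool of earlier choices from Refs. [4, 5]. It follows a windowed greedy phase by a filter, as in Refs. [6, 14]. Our contribution is a hard function that behaves like a queue with many servers, together with a renewal argument that gives the same constant in both directions.

### 1.1 Problem

Write $[k]=\{1,\dots,k\}$. Let $G$ be a set of $n$ elements, and let $\chi_e$ be the unit vector of $e\in G$. For $s\in\mathbf N^G$ and $Q\subseteq G$, put $s(Q)=\sum_{e\in Q}s(e)$, and let $s_Q$ equal $s$ on $Q$ and 0 elsewhere. Coordinatewise maximum and minimum are denoted by $\vee$ and $\wedge$.

Given a box $c$, let $f$ be a nondecreasing function on $D_c=\{s\in\mathbf N^G:s\le c\}$ with $f(0)=0$. Write $f(t|s)=f(s+t)-f(s)$. The problem of Ref. [12] is

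$$\max\{f(s):\ s\le c,\ s(G)\le k\}. \tag{1}$$

We fix an optimal vector $s^*$, with value $OPT$.

The algorithm knows $n$ and $k$. A uniformly random permutation of $G$ is drawn once and read $p$ times, and each element $e$ arrives with its capacity $c(e)$. We use the buffer model, as in Ref. [5]:

- The buffer holds at most $M$ elements. An element can enter it only while being read.
- The oracle evaluates $f$ on vectors supported on the buffer and the element being read.
- The output is a feasible vector supported on the final buffer.

An algorithm has ratio $\rho$ if its expected value is at least $\rho\cdot OPT$ on every instance. Our lower bounds allow randomization, infeasible queries, and unlimited time and auxiliary memory. They apply in particular to algorithms designed for adversarial order.

### 1.2 Preliminary

**Definition 1** [10, 12] For $0<\gamma\le\beta\le1$, the class $F(\gamma,\beta)$ consists of the functions with DR ratio at least $\gamma$ and weak DR ratio at least $\beta$. That is, for all $s\le t$ in $D_c$,

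$$\gamma f(\chi_e|t)\le f(\chi_e|s)\quad\text{whenever }t+\chi_e\in D_c, \tag{2}$$

$$\beta\,(f(t)-f(s))\le\sum_{e:\,t(e)>s(e)}(t(e)-s(e))\,f(\chi_e|s). \tag{3}$$

**Definition 2** Let $\rho_p(\gamma,\beta)$ be the supremum of the ratios on $F(\gamma,\beta)$ of $p$-pass algorithms that have $M=o(n)$ for each fixed $k$.

**Definition 3** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1]$, with partial sums $S_i$ and $S_0=0$. Put

$$U_p=\sum_{i\ge0}\Pr[S_i\le p].$$

We write $U$ when $p$ is fixed.

**Remark 1** This is the renewal function of the uniform distribution [15]. Its first values are $U_1=\mathrm e$ and $U_2=\mathrm e^2-\mathrm e$. Wald's identity gives $2p\le U_p\le2p+2$.

**Remark 2** If $\beta=1$, Formula (3) with $t=s+\chi_e+\chi_{e'}$ shows that $f$ is DR-submodular. This is why our main lower bound assumes $\beta<1$.

Section 2 proves the lower bounds, gives the matching algorithm, and treats a polynomial-time variant. Section 3 concludes.

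## 2 Main Result

We prove that, for all $p\ge1$ and $0<\gamma\le\beta<1$,

$$\max\left\{\frac1{U_p\gamma}+1-\frac1{U_p},\ \frac1\beta\right\}\ \le\ \frac1{\rho_p(\gamma,\beta)}\ \le\ \frac1{U_p\gamma}+1+\frac2\beta. \tag{4}$$

Theorems 1 and 2 give the left inequality, and Theorem 3 gives the right one. It follows that $\rho_p$ is always within a factor 4 of $\min\{U_p\gamma,\beta\}$, and that

$$\frac{U_p\gamma}{1+3U_p\gamma/\beta}\le\rho_p(\gamma,\beta)\le U_p\gamma .$$

### 2.1 Lower bound for random-order streams

We hide $m$ valuable elements among ordinary ones. At any time, the oracle can expose only the first $r$ of those not yet found. Finding one makes the next detectable, but the algorithm must then wait a uniform fraction of a pass to meet it. Hence about $Ur$ elements become detectable in $p$ passes, and we take $m$ slightly larger.

Fix $0<\gamma\le\beta<1$ and positive integers $m>r$ and $K$. Put

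$$D=\frac{\beta}{\gamma(1-\beta)}.$$

Let $a_1,\dots,a_m$ be independent, with $a_j$ uniform on $((j-1)D,jD)$. For $x\in\mathbf N^m$, define

$$h(x)=\mathbb E\left[\min_{R\subseteq[m],\,|R|=r}\ \sum_{j\in R}(x_j+a_j)-\sum_{j=1}^ra_j\right].$$

Given distinct hidden elements $o_1,\dots,o_m\in G$, set all capacities to $K$, set $k=mK$, and let

$$f(s)=\gamma\,s(G)+(1-\gamma)\,h(s(o_1),\dots,s(o_m)). \tag{5}$$

The offsets increase with $j$, so $h(0)=0$ and $h(K,\dots,K)=rK$. Therefore

$$OPT\ge\gamma mK+(1-\gamma)rK. \tag{6}$$

**Lemma 1** The function in Formula (5) belongs to $F(\gamma,\beta)$.

**Proof** Fix $x$ and $j$. Let $\theta$ be the $r$-th smallest of the numbers $x_i+a_i$ with $i\ne j$. The minimum defining $h$ is the sum of the $r-1$ smallest of these numbers, plus $\min\{x_j+a_j,\theta\}$. Hence

$$h(\chi_j|x)=\mathbb E\big[\min\{x_j+a_j+1,\theta\}-\min\{x_j+a_j,\theta\}\big]\in[0,1]. \tag{7}$$

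All unit marginals of $f$ thus lie in $[\gamma,1]$. This proves monotonicity and Formula (2).

Let $q_j=\Pr[x_j+a_j<\theta]$, the probability that $j$ belongs to the almost surely unique minimizing set at $x$. The variable $a_j$ is independent of $\theta$ and has density at most $1/D$. Formula (7) gives

$$h(\chi_j|x)\ge\Pr[x_j+a_j+1\le\theta]\ge q_j-1/D.$$

For $y\ge x$, evaluating at $y$ the set that is minimizing at $x$ gives

$$h(y)-h(x)\le\sum_jq_j(y_j-x_j).$$

Consequently, for $s\le t$,

$$f(t)-f(s)\le\sum_{e:\,t(e)>s(e)}(t(e)-s(e))\left(f(\chi_e|s)+\frac1D\right).$$

Since $1/D=\gamma(1/\beta-1)\le(1/\beta-1)f(\chi_e|s)$, Formula (3) follows. ■

**Lemma 2** Suppose that $x$ vanishes on a set $Z$ of $r$ indices. Then $h(x)\le rmD$, and changing coordinates $x_j$ with $j>\max Z$ does not change $h(x)$.

**Proof** The choice $R=Z$ gives the bound. If $j>\max Z$, then $x_j+a_j>x_i+a_i$ for all $i\in Z$, whatever the value of $x_j$. So $j$ is never in a minimizing set. ■

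**Theorem 1** For every $p\ge1$ and $\varepsilon\in(0,1)$, there are $\eta>0$ and an integer $m$ with the following property. Let $0<\gamma\le\beta<1$, let $n\ge1/\eta$, and let $k$ be a multiple of $m$ that is sufficiently large in terms of $p,\varepsilon,\gamma,\beta$. Every $p$-pass random-order algorithm with $M\le\eta n$ has an instance in $F(\gamma,\beta)$, with $n$ elements and budget $k$, on which its expected value is at most

$$\left(\frac{U_p\gamma}{1+(U_p-1)\gamma}+\varepsilon\right)OPT.$$

**Proof** Put $\delta=\varepsilon/5$. Take $r$ servers, and give server $l$ its own sequence $\xi_{l,1},\xi_{l,2},\dots$ of uniform $(0,1]$ variables, all independent. The counts

$$\nu_l=|\{i\ge0:\xi_{l,1}+\dots+\xi_{l,i}\le p\}|$$

are independent and identically distributed, with mean $U$. By the law of large numbers, we can choose $r$ so that $m=\lfloor(1+\delta)Ur\rfloor$ satisfies

$$\Pr[\nu_1+\dots+\nu_r>m]\le\delta. \tag{8}$$

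Set $\eta=\delta/(2m^2)$, and take any integer $K\ge rD/(\gamma\delta)$.

Choose the hidden elements in Formula (5) uniformly at random. Their positions in the stream are uniform among distinct tuples, and are independent of the sequence of element names. Fix this sequence and the algorithm's coins, and identify elements with positions. At time $\tau\in[pn]$, the algorithm reads the position congruent to $\tau$ modulo $n$.

*(1) Generating the positions.* All servers are free at time 0. For $j=1,2,\dots$, assign index $j$ to the server that becomes free first, breaking ties by server number. Call this time $\lambda_j$. With $\xi$ the next unused variable of that server, the server becomes free again at

$$\phi_j=\lambda_j+\lceil n\xi\rceil.$$

Let $\pi_j\in[n]$ be congruent to $\phi_j$ modulo $n$.

Given the variables used by earlier indices, $\lambda_j$ is fixed and $\pi_j$ is uniform. So the $\pi_j$ are independent and uniform. Conditioned on being distinct, $\pi_1,\dots,\pi_m$ have the required distribution, and we take $o_j=\pi_j$.

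At time $\tau$, call $j$ *found* if $\phi_j\le\tau$, and *active* if $\lambda_j\le\tau<\phi_j$. Exactly $r$ indices are active at each time. Since $\lambda_j$ is nondecreasing in $j$, an index that is neither found nor active exceeds every active index. Moreover, at most $\sum_l\nu_l$ indices have $\lambda_j\le pn$.

*(2) A simulated run.* Run the algorithm with the following oracle. At time $\tau$, a query $s$ receives the answer $\gamma s(G)+(1-\gamma)h(x)$, where $x_j=s(\pi_j)$ if $j$ is found and $x_j=0$ otherwise. Queries after the last arrival count as made at time $pn$.

Let $B_\tau$ consist of the element read at time $\tau$ and the buffer just before it arrives, with $B_0=\emptyset$. No index $i\ge j$ is found by time $\lambda_j$. Thus $B_{\lambda_j}$ is determined by the variables used by indices below $j$, and

$$\Pr[\pi_j\in B_{\lambda_j}]\le(M+1)/n. \tag{9}$$

Let $\mathcal E$ be the event that $\pi_1,\dots,\pi_m$ are distinct, $\sum_l\nu_l\le m$, and $\pi_j\notin B_{\lambda_j}$ for all $j\le m$. By Formulas (8) and (9),

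$$\Pr[\mathcal E]\ge1-\frac{m^2}n-\delta-\frac{m(M+1)}n\ge1-3\delta.$$

Conditioning on distinctness can only increase this probability.

*(3) Comparison with the true run.* Suppose that $\mathcal E$ holds. At each time $\tau\le pn$, all $r$ active indices lie in $[m]$. If $j$ is active, then $\pi_j$ was not available at time $\lambda_j$ and has not been read since. Hence $\pi_j\notin B_\tau$.

Every query therefore vanishes on the active coordinates. By Lemma 2, each simulated answer equals the true value of $f$, so the two runs coincide. The output also vanishes on the active coordinates. Its value is at most

$$\gamma mK+rmD\le\gamma mK+\delta\cdot OPT.$$

By Formula (6) and $m/r\le(1+\delta)U$, the expected ratio is at most

$$\frac{\gamma m}{\gamma m+(1-\gamma)r}+4\delta\le\frac{U\gamma}{U\gamma+1-\gamma}+5\delta.$$

After averaging over the names and coins, some fixed choice of hidden elements satisfies the same bound. ■

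Letting $\gamma\to0$ gives the separation from the set-function result of Ref. [8].

**Corollary 1** Fix $0<\beta<1$ and $p\ge1$. No $p$-pass random-order algorithm with $M=o(n)$ has a positive constant ratio on all monotone lattice functions with weak DR ratio at least $\beta$.

The term $1/\beta$ on the left of Formula (4) follows from the standard hidden-set argument [5, 16], which we include for completeness.

**Theorem 2** For all $p\ge1$ and $0<\gamma\le\beta\le1$, we have $\rho_p(\gamma,\beta)\le\beta$.

**Proof** Use unit capacities, a uniformly random set $O$ of $k\ge2$ elements, and

$$f(s)=\beta s(G)+(1-\beta)\max\{0,s(O)-1\}.$$

The unit marginals lie in $[\beta,1]$, so $f\in F(\gamma,\beta)$. Also, $OPT\ge k-1$.

Simulate the algorithm with the oracle $\beta s(G)$, which does not depend on $O$. At most $pnM$ pairs of elements are ever available together, and each pair lies in $O$ with probability at most $k^2/n^2$. If none does, the true run is the same and its output has value at most $\beta k$. The ratio is thus at most $\beta k/(k-1)+pMk^2/n$. Let $n\to\infty$ and then $k\to\infty$. ■

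### 2.2 Matching streaming algorithm

From now on, extend $f$ to $\mathbf N^G$ by $f(s)=f(s\wedge c)$. Formulas (2) and (3) remain valid, and outputs are truncated to the box. We also add a dummy element of capacity 0 that is not in the stream.

Given $\varepsilon\in(0,1)$, put

$$N=\lceil5U/\varepsilon\rceil,\qquad W=Npk,\qquad L=\lceil W\ln(2W/\varepsilon)\rceil.$$

Cut the stream into $W$ consecutive *windows*, whose sizes are multinomial with $n$ trials and equal probabilities. Since the permutation is uniform, the elements then lie in independent uniform windows [5, Lemma 2.1]. Group the windows into $N$ consecutive *segments* $G_1,\dots,G_N$. Name the windows of $G_a$, in order, $G_{a,q,i}$ with $q\in[p]$ and $i\in[k]$.

Reading segment $a$ in pass $q$ is *epoch* $j=(q-1)N+a$. Each epoch runs $k$ greedy steps and turns its weakest step into a *test* $(u_j,\sigma_j)$. An element $e$ *passes* this test if $f(\chi_e|u_j)>\sigma_j$. Tests are kept until the end. Ties are broken by a fixed order on element names or step indices.

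**Algorithm 1 Epoch $j=(q-1)N+a$**

**Input:** Pool $T_{j-1}$ and tests $1,\dots,j-1$.

**Output:** Pool $T_j$ and test $j$.

1. Set $T_j\leftarrow T_{j-1}$ and $z_0\leftarrow0$.
2. Read $G_a$, adding to $T_j$ every element that passes an earlier test.
3. During the same reading, for $i=1,\dots,k$:
   - choose a *winner* $e_i\in T_{j-1}\cup G_{a,q,i}$ that maximizes $f(\chi_e|z_{i-1})$;
   - set $z_i\leftarrow z_{i-1}+\chi_{e_i}$ and add $e_i$ to $T_j$.
4. Choose $i$ minimizing $f(z_i)-f(z_{i-1})$. Set $u_j\leftarrow z_{i-1}$ and $\sigma_j\leftarrow f(z_i)-f(z_{i-1})$.

**Algorithm 2 Streaming algorithm with $p$ passes**

**Input:** The stream, $n$, $k$, $p$, and $\varepsilon$.

**Output:** A feasible vector.

1. Let $T_0$ contain only the dummy element.
2. Run Algorithm 1 for $j=1,\dots,pN$. If the pool ever exceeds $1+pN(k+L)$ elements, abort and return 0.
3. Return a best vector $s$ supported on $T_{pN}$ with $s(G)\le k$.

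We analyze the run without the abort rule and account for that rule at the end. Let $A$ be the output value of this run. It is at least $f(z_k)$ in every epoch, so

$$f(u_j)\le A,\qquad k\sigma_j\le A. \tag{10}$$

By the choice of the winners, no element of $T_{j-1}$ passes test $j$.

**Lemma 3** With probability at least $1-\varepsilon/2$, we have $|T_{pN}|\le1+pN(k+L)$.

**Proof** Consider a greedy step of epoch $j$, and let $\omega$ be its window. No other greedy step uses $\omega$. Condition on the following record: the pools $T_1,\dots,T_{j-1}$, the winners of all earlier steps, and the windows of all these elements. The record determines the earlier tests and greedy vectors.

A placement of the unrecorded elements produces this record exactly when none of them lies in either of the following:

- the window of an earlier step whose winner it would displace;
- a segment read in an epoch $j'<j$, if it passes one of the tests $1,\dots,j'-1$.

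These conditions constrain each element separately. The unrecorded elements therefore remain independent, each uniform on its allowed windows.

Call an unrecorded element *fresh* if it passes none of the tests $1,\dots,j-1$. The window $\omega$ is allowed for every fresh element, so each lies there with probability at least $1/W$. If there are at least $L$ fresh elements, the $L$ with the largest current marginals all miss $\omega$ with probability at most $\mathrm e^{-L/W}\le\varepsilon/(2W)$. There are $W$ steps in total. Hence, with probability at least $1-\varepsilon/2$, at every step fewer than $L$ fresh elements have a strictly larger marginal than the winner.

Now take a pool element that is neither the dummy nor ever a winner, and let $j$ be the first test that it passes. It is fresh throughout epoch $j$, and its marginal exceeds the winner's at the step defining test $j$. There are thus at most $pNL$ such elements, besides at most $pNk$ winners. ■

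We next choose a random time at which no element is likely to be detectable but still uncollected. Let $\kappa(\alpha)=1-\alpha$ for $0\le\alpha\le1$, and $\kappa(\alpha)=0$ otherwise. Define $Y\in[0,p]$, independently of the run, by

$$\Pr[Y\in I]=\frac1U\sum_{i\ge0}\Pr[p-S_i\in I]\qquad\text{for Borel }I\subseteq[0,p].$$

This is a probability distribution by Definition 3.

**Lemma 4** For every real $\alpha$, we have $\mathbb E[\kappa(Y-\alpha)]\le1/U$.

**Proof** We have $\kappa(p-\alpha-S_i)=\Pr[S_i\le p-\alpha<S_{i+1}\mid S_i]$. Thus

$$U\,\mathbb E[\kappa(Y-\alpha)]\le\sum_{i\ge0}\Pr[S_i\le p-\alpha<S_{i+1}]\le1,$$

because these events are disjoint. ■

Put $J=\max\{2,\lceil NY\rceil\}$. Let $\mathcal C$ denote the contents of the windows in the first segment.

**Lemma 5** Given $\mathcal C$, each element $e\notin G_1$ passes test $J$ with probability at most $1/U+4/N$.

**Proof** The dummy passes no test, so let $e$ be a stream element. Fix the windows of all other elements, and run the algorithm with $e$ deleted. Let $j_0$ be the first test of that run that $e$ would pass, with $j_0=\infty$ if there is none. This index does not depend on the window of $e$.

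First let the window of $e$ be uniform, and fix $j$. Suppose that $e$ passes test $j$ in the true run. Then $e\notin T_{j-1}$. Unless its segment is read in epoch $j$, we also have $e\notin T_j$, and the two runs agree through epoch $j$. In that case $j_0\le j$, and the segment of $e$ is not read in epochs $j_0+1,\dots,j$, since otherwise $e$ would have been stored. These epochs read $\min\{N,j-j_0\}$ distinct segments. Therefore

$$\Pr[e\text{ passes test }j]\le\frac1N+\kappa\left(\frac{j-j_0}N\right),$$

where the last term is 0 if $j_0=\infty$.

We have $Y\le J/N\le Y+2/N$. Since $\kappa$ vanishes on negative numbers and is 1-Lipschitz on $[0,\infty)$,

$$\kappa\left(\frac{J-j_0}N\right)\le\kappa\left(Y-\frac{j_0-2}N\right)+\frac2N.$$

By Lemma 4, $e$ passes test $J$ with probability at most $1/U+3/N$. Conditioning on $e\notin G_1$ multiplies this bound by at most $N/(N-1)$. The result is at most $1/U+4/N$, because $U\ge2$ and $N\ge10$. Finally, average over the placements of the other elements that agree with $\mathcal C$. ■

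The next lemma assigns a price to leaving out each coordinate of a vector.

**Lemma 6** For any vectors $s,v$, there is $d:G\to\mathbf R_+$, vanishing outside the support of $v$, such that $d(G)=f(s\vee v)-f(s)$ and

$$f(y\vee v)-f(y)\le d(Q)/\gamma$$

for all $Q\subseteq G$ and $y\ge s\vee v_{G\setminus Q}$.

**Proof** Move from $s$ to $s\vee v$ by unit steps, completing the coordinates one at a time in a fixed order. Let $d(e)$ be the total gain on coordinate $e$. Move from $y$ to $y\vee v$ in the same order. Only coordinates in $Q$ change. A step of the second path that raises $e$ from $l$ to $l+1$ also occurs on the first path, starting from a vector that is no larger. Apply Formula (2) to each step and sum. ■

Put $s'=s^*_{G\setminus G_1}$. Apply Lemma 6 to the pair $(0,s^*)$, with $Q=G_1$ and $y=s'$. Each stream element lies in $G_1$ with probability $1/N$, so

$$\mathbb E[f(s')]\ge\left(1-\frac1{N\gamma}\right)OPT. \tag{11}$$

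From here on, $z_0,\dots,z_k$ denote the greedy vectors of the *first* epoch. These vectors, test 1, and $s'$ are determined by $\mathcal C$.

**Lemma 7** Let $v\in\mathbf N^G$ and $w:G\to\mathbf R_+$ be determined by $\mathcal C$, with $v$ supported outside $G_1$. Suppose that

$$f(y\vee v)-f(y)\le w(Q)/\gamma\quad\text{for all }Q\subseteq G\text{ and }y\ge z_k\vee v_{G\setminus Q}. \tag{12}$$

Then every random variable $A$ satisfying Formula (10) for all $j$ obeys

$$f(v)\le\left(1+\frac{k+v(G)}{k\beta}\right)\mathbb E[A\mid\mathcal C]+\left(\frac1U+\frac4N\right)\frac{w(G)}\gamma.$$

**Proof** Let $Q$ be the set of elements in the support of $v$ that pass test $J$, and put $y=u_J\vee z_k\vee v_{G\setminus Q}$. Since $J\ge2$, the support of $z_k$ lies in $T_{J-1}$. Hence no element in the support of $y-u_J$ passes test $J$. Formulas (3) and (10) give

$$f(y)\le f(u_J)+\frac{(k+v(G))\sigma_J}\beta\le\left(1+\frac{k+v(G)}{k\beta}\right)A.$$

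Monotonicity and Formula (12) give $f(v)\le f(y)+w(Q)/\gamma$. Take conditional expectations and apply Lemma 5. ■

**Theorem 3** Let $p\ge1$, $\varepsilon\in(0,1)$, and $0<\gamma\le\beta\le1$. On $F(\gamma,\beta)$, Algorithm 2 is a $p$-pass random-order algorithm with ratio at least

$$\left(\frac1{U_p\gamma}+1+\frac2\beta\right)^{-1}-\varepsilon.$$

It stores $O(p^4\varepsilon^{-2}k\log(2pk/\varepsilon))$ elements, queries only feasible vectors, and needs neither $\gamma$ nor $\beta$. Apart from scanning the pool and the final exhaustive search, it makes $O(p^2/\varepsilon)$ queries per arrival.

**Proof** The resource bounds follow from the abort rule and the number $pN$ of tests.

Condition on $\mathcal C$. Let $H$ be the set of elements in the support of $s'$ that pass test 1. They all arrive after the first epoch, so they are all stored. Put $b=k-s'(H)$, and take $d$ from Lemma 6 for the pair $(z_b,s'_H)$. Define

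$$w(e)=\begin{cases}d(e),&e\in H,\\ \sigma_1s'(e),&e\notin H.\end{cases}$$

We check Formula (12) for $v=s'$. Starting at $y$, first raise the coordinates in $Q\cap H$. By Lemma 6, this gains at most $w(Q\cap H)/\gamma$. Then raise the coordinates in $Q\setminus H$. Since $y\ge z_k\ge u_1$, each added copy gains at most $f(\chi_e|u_1)/\gamma\le\sigma_1/\gamma$. This proves Formula (12).

Every step of the first epoch gains at least $\sigma_1$, so $f(z_b)\ge b\sigma_1$. Also, $s'(G\setminus H)\le b$. Hence

$$w(G)\le f(z_b\vee s'_H)-f(z_b)+b\sigma_1\le f(z_b\vee s'_H)\le A.$$

The last inequality holds because $z_b\vee s'_H$ has size at most $k$ and is supported on the final pool.

Put $\Lambda=\frac1{U\gamma}+1+\frac2\beta$. Lemma 7 now yields

$$f(s')\le(1+4U/N)\,\Lambda\,\mathbb E[A\mid\mathcal C].$$

Combine this with Formula (11), and use $\gamma\Lambda\ge1/U$ and $\Lambda\ge3$:

$$\mathbb E[A]\ge\left(\frac1\Lambda-\frac1{N\gamma\Lambda}-\frac{4U}{N\Lambda}\right)OPT\ge\left(\frac1\Lambda-\frac{7U}{3N}\right)OPT\ge\left(\frac1\Lambda-\frac\varepsilon2\right)OPT. \tag{13}$$

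By Lemma 3, the abort rule loses at most a further $(\varepsilon/2)OPT$ in expectation. ■

### 2.3 Polynomial-time streaming algorithm

Only Step 3 of Algorithm 2 takes exponential time. To replace it, let $P$ be the set of elements outside $G_1$ that pass test 1. This set is determined by $\mathcal C$ and is collected during the first pass.

**Algorithm 3 Streaming algorithm with a greedy finish**

1. Run Steps 1 and 2 of Algorithm 2, keeping the final greedy vector of each epoch.
2. If $P\ne\emptyset$, start from 0 and perform $k$ greedy steps. Each adds a copy of an element of $P$ with the largest marginal.
3. Return the best of the final greedy vectors from Steps 1 and 2.

**Theorem 4** Under the assumptions of Theorem 3, Algorithm 3 has the same memory bound, runs in time polynomial in $n,k,p$, and $1/\varepsilon$, and has ratio at least

$$\left(\frac2{U_p\gamma}+1+\frac3\beta\right)^{-1}-\varepsilon.$$

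**Proof** The resource bounds are immediate. Let $A$ be the output value without the abort rule. Formula (10) still holds.

Let $\sigma'$ be the smallest gain in Step 2, and let $g$ be the vector just before that gain. If $P$ is empty, put $g=0$ and $\sigma'=0$. Then $f(g)\le A$, $k\sigma'\le A$, and $f(\chi_e|g)\le\sigma'$ for all $e\in P$. Take $d$ from Lemma 6 for the pair $(0,g)$, and put

$$v=s'\vee g,\qquad w(e)=d(e)+\max\{\sigma_1,\sigma'\}\,s'(e).$$

Both are determined by $\mathcal C$, and $v$ is supported outside $G_1$. Moreover, $v(G)\le2k$ and $w(G)\le2A$.

Let $y\ge z_k\vee v_{G\setminus Q}$. Moving from $y$ to $y\vee g$ gains at most $d(Q)/\gamma$. Moving on to $y\vee v$ adds at most $s'(e)$ copies of each $e\in Q$. By Formula (2), each copy gains at most $\sigma'/\gamma$ if $e\in P$, and at most $\sigma_1/\gamma$ otherwise. So Formula (12) holds.

Lemma 7 gives $f(s')\le f(v)\le(1+4U/N)\Lambda'\,\mathbb E[A\mid\mathcal C]$, where $\Lambda'=\frac2{U\gamma}+1+\frac3\beta$. The calculation in Formula (13) applies with $\Lambda'$ in place of $\Lambda$, and Lemma 3 again accounts for aborting. ■

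**Remark 3** Theorems 3 and 4 require random order and are intended for small $\gamma/\beta$. For $p=1$ and $\gamma/\beta\to0$, their ratios before subtracting $\varepsilon$ are asymptotic to $\mathrm e\gamma$ and $\mathrm e\gamma/2$. Both exceed the ratio stated in Ref. [12]. They do not improve that ratio when $\gamma$ is close to 1.

## 3 Conclusion

In the buffer model with sublinear memory and $0<\gamma\le\beta<1$, the best ratio for $p$ passes over a random-order lattice stream is $\Theta(\min\{p\gamma,\beta\})$. It is $(1+o(1))U_p\gamma$ when $p\gamma/\beta\to0$. In particular, the one-pass and two-pass guarantees of Ref. [12] cannot be raised above $\mathrm e\gamma$ and $(\mathrm e^2-\mathrm e)\gamma$, even with random order, unlimited computation, and a weak DR ratio arbitrarily close to 1.

Two questions remain open. One is the exact ratio when $p\gamma/\beta$ is not small. The other is the best leading constant in polynomial time, which lies between $U_p/2$ and $U_p$.

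## References

[1] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, Streaming submodular maximization: Massive data summarization on the fly, in *Proc. 20th ACM SIGKDD Int. Conf. Knowledge Discovery and Data Mining*, 2014, pp. 671–680.

[2] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, The one-way communication complexity of submodular maximization with applications to streaming and robustness, in *Proc. 52nd ACM Symp. Theory of Computing*, 2020.

[3] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson, Beyond 1/2-approximation for submodular maximization on massive data streams, in *Proc. 35th Int. Conf. Machine Learning*, 2018, pp. 3829–3838.

[4] S. Agrawal, M. Shadravan, and C. Stein, Submodular secretary problem with shortlists, in *Proc. 10th Innovations in Theoretical Computer Science Conf.*, 2019, pp. 1:1–1:19.

[5] P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao, Cardinality constrained submodular maximization for random streams, in *Advances in Neural Information Processing Systems 34*, 2021.

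[6] N. Buchbinder, M. Feldman, S. Liu, and S. Sarkar, Semi-streaming algorithms for submodular maximization under random arrival order, arXiv:2605.14296, 2026.

[7] Submodular maximization over $p$-systems in one random pass, arXiv:2612.12415, 2026.

[8] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi, Streaming weak submodularity: Interpreting neural networks on the fly, in *Advances in Neural Information Processing Systems 30*, 2017.

[9] A. Das and D. Kempe, Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, in *Proc. 28th Int. Conf. Machine Learning*, 2011, pp. 1057–1064.

[10] A. Kuhnle, J. D. Smith, V. G. Crawford, and M. T. Thai, Fast maximization of non-submodular, monotonic functions on the integer lattice, in *Proc. 35th Int. Conf. Machine Learning*, 2018, pp. 2786–2795.

[11] Y. J. Wang, D. C. Xu, Y. S. Wang, and D. M. Zhang, Non-submodular maximization on massive data streams, *J. Glob. Optim.*, vol. 76, no. 4, pp. 729–743, 2020.

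[12] J. Tan, Y. Sun, Y. Xu, and J. Zou, Streaming algorithms for non-submodular maximization on the integer lattice, *Tsinghua Sci. Technol.*, vol. 28, no. 5, pp. 888–895, 2023.

[13] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity*, vol. 10, no. 4, pp. 451–463, 1994.

[14] S. Nematollahi, A. Vladu, and J. Zhao, Fixed-parameter tractable submodular maximization over a matroid, preprint, 2025.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York, NY, USA: Wiley, 1971.

[16] A. McGregor and H. T. Vu, Better streaming algorithms for the maximum coverage problem, *Theory Comput. Syst.*, vol. 63, pp. 1595–1619, 2019.
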